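# ROBUST STATIC HEDGING OF UP-AND-OUT CALLS: EXISTENCE WITHOUT SMOOTHNESS AND AN UNAVOIDABLE PREMIUM IN THE NEGATIVELY CORRELATED HESTON MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruhn and Sachs proved that, in smooth stochastic volatility models, every finite family of suitable calls admits a cheapest static super-hedge of an up-and-out call that is robust against changes of the model parameters. We strengthen this theorem in two ways. First, we prove it for measurable coefficients, under a local boundedness and non-degeneracy condition. Second, we bound the optimal cost from below, uniformly over all such families of calls, in Heston's model with negative correlation and the strict Feller condition. A hedge that protects at all variance levels against parameter changes of small size $\Delta$ costs at least the model price plus $c\Delta$. The constant $c>0$ does not depend on the number of calls, their strikes and maturities, or the size of the positions.

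**Key Words.** *Robust Optimization, Static Hedging, Barrier Options, Heston Model.*

**AMS subject classification.** *91G20, 90C34, 35K65*

## 1. Introduction.

The seller of an up-and-out call can hedge it with standard calls that are bought once and sold when the barrier is hit. The proceeds of this sale depend on a future volatility surface. It is therefore important to know what protection against changes of that surface must cost.

Static hedges were constructed by Derman, Ergener and Kani [4] and by Carr, Ellis and Gupta [2]. For zero correlation and zero cost of carry, put-call symmetry gives a European hedge that is exact for all values of the remaining volatility parameters (Carr and Lee [3]). So robustness need not carry a premium. Brown, Hobson and Rogers [1] derived model-independent hedges, and Nadtochiy and Obłój [14] improved them using beliefs about the skew. First-order costs of model risk have been computed for Wasserstein neighborhoods of two-period models (Sauldubois [16]).

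Giese and Maruhn [6] formulated static super-replication as an optimization problem. Maruhn and Sachs [12], the closest earlier work, required the hedge to succeed for a whole set of model parameters. Their Theorem 3.3 states that the optimal portfolios form a non-empty convex compact set, under smoothness and full-support assumptions. In their Heston example the robust hedge costs only slightly more than the barrier option. The approach is developed further in [10] and tested empirically in [11].

These results leave open whether the small premium is caused by the limited supply of calls or by robustness itself. The portfolio is bought at the prices of today's parameter $p_0$, so the prices of the barrier option under other parameters give no immediate lower bound. Moreover, as calls are added, the positions may become arbitrarily large.

Our main result, Theorem 4.5, shows that no supply of calls removes the premium in Heston's model, if $p_0$ has negative correlation and satisfies the strict Feller condition. Protection against one suitable parameter vector at a small distance $\Delta$ from $p_0$ already forces a premium of at least $c\Delta$ over the model price. We know of no earlier bound of this kind. The main tool is a formula that recovers the value of any portfolio under nearby parameters, in a certain region, from its values under $p_0$ below the barrier. It belongs to the classical circle of ideas of transmutation operators, and its norm does not depend on the portfolio.

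Section 2 states the problem and extends the existence theorem of [12] to non-smooth models. Section 3 constructs the transfer formula. Section 4 derives the lower bound.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. We put $\bar\rho=\sqrt{1-\rho^2}$. A subscript $0$ on a model quantity refers to the parameter $p_0$. The bracket $\langle\cdot,\cdot\rangle$ denotes the Lebesgue integral of a product.

## 2. Robust Static Super-Replication.

We first restate the problem of [12] in logarithmic and discounted variables. We then prove that it has a solution.

### 2.1. Formulation of the Problem.

**Assumption 2.1.** *The bond price is $e^{rt}$. For each parameter $p$ in a set $P\ni p_0$, the risk-neutral dynamics under $Q_p$ are*
$$dS_t=\mu S_t\,dt+\sigma(Y_t)S_t\,dW^1_t,\qquad dY_t=a(Y_t)\,dt+\beta(Y_t)\,dW^2_t .$$
*The cost of carry $\mu$ is fixed. The Borel functions $a,\beta,\sigma$ and the correlation $\rho\in(-1,1)$ of $W^1,W^2$ depend on $p$. For every starting point in an interval $\mathcal Y$, the equation for $Y$ has a pathwise unique strong solution in $\mathcal Y$, and $\int_0^T\sigma(Y_t)^2dt<\infty$ almost surely.*

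The up-and-out call has maturity $T$, barrier $D>S_0$ and strike $K\in[0,D)$. Put $X=\log(S/D)$, let $(x_0,y_0)=(X_0,Y_0)$, and let $\tau$ be the first time at which $X=0$. The discounted value of the option is
$$u_p(t,x,y)=E_p^{t,x,y}[g(X_T);\tau>T],\qquad g(x)=e^{-rT}(De^x-K)^+ .$$

A finite family $\mathcal C$ of distinct calls, with maturities $T_i\in(0,T]$ and strikes $K_i\ge0$, is called *admissible* if $K_i\ge D$ whenever $T_i<T$. This is Assumption 2.5 of [12]. Let $t_1<\dots<t_n=T$ list the maturities together with $T$, and put $t_0=0$. A portfolio $\alpha$ of the bond and these calls has discounted payoffs and discounted value
$$f_j(x)=\alpha_01_{\{j=n\}}+e^{-rt_j}\sum_{T_i=t_j}\alpha_i(De^x-K_i)^+,\qquad v_p(t,x,y)=\sum_{t_j\ge t}E_p^{t,x,y}f_j(X_{t_j}).$$
For $j<n$, the function $f_j$ vanishes on $(-\infty,0]$. Hence $v_p(t,X_t,Y_t)$, stopped at $\tau$, is a $Q_p$-martingale.

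**Definition 2.2.** *Let $\Theta_1\subset[0,T]\times\mathcal Y$ and $\Theta_2\subset(-\infty,0]$ be such that, $Q_0$-almost surely, $(\tau,Y_\tau)\in\Theta_1$ on $\{\tau\le T\}$ and $X_T\in\Theta_2$ on $\{\tau>T\}$. The robust static super-replication problem is*
$$\min_\alpha\ v_0(0,x_0,y_0)\quad\text{s.t.}\quad v_p(t,0,y)\ge0\ \ \forall\,(t,y,p)\in\Theta_1\times P,\qquad f_n\ge g\ \text{ on }\Theta_2. \tag{2.1}$$
*Its optimal value is denoted by $\operatorname{val}(\mathcal C,P)$.*

### 2.2. Existence without Smoothness.

We need only one local condition on the reference model.

**Assumption 2.3.** *There is an open interval $\mathcal J\subset\mathcal Y$ on which the functions $a,\beta,\sigma,1/\sigma$ belonging to $p_0$ are bounded. Moreover, $Q_0(\tau>t,\,Y_t\in\mathcal J)>0$ for a dense set of $t\in(0,T)$.*

The hypotheses of [12, Theorem 3.3] imply this assumption. There the coefficients are smooth with $\sigma\ne0$ on an open set, and we take $\mathcal J$ relatively compact in that set. The full support of $(\tau,Y_\tau)$ gives $Q_0(t'<\tau<t'',Y_\tau\in\mathcal J)>0$ whenever $0<t'<t''<T$. By continuity of $Y$, some rational $t\in(t',t'')$ then has the required property. Assumption 2.3 also permits discontinuous coefficients and $\beta=0$.

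The next lemma uses conditioning on the volatility noise, as in Romano and Touzi [15].

**Lemma 2.4.** *Let Assumptions 2.1 and 2.3 hold, and let $f$ be Borel with $|f(x)|\le C(1+e^x)$. For $t<t'\le T$ and $y\in\mathcal J$, the function $V(t,x,y)=E_0^{t,x,y}f(X_{t'})$ is real-analytic in $x\in\mathbb R$.*

*Proof.* Choose a compact interval in $\mathcal J$ with $y$ in its interior. Let $\eta$ be the minimum of $t'$ and the exit time of $Y$ from this interval, and put $I=\int_t^\eta\sigma(Y_s)^2ds\ge c(\eta-t)$. The exponential martingale inequality gives $Q_0(\eta-t<h)\le2e^{-c/h}$ for small $h$. Thus $Ee^{c/I}<\infty$ for some $c>0$.

Given $W^2$, the increment $X_\eta-x$ is normal with variance $\bar\rho^2I$ and a mean $M$, neither of which depends on $x$. By the strong Markov property,
$$V(t,x,y)=E\int_{\mathbb R}\frac{V(\eta,x',Y_\eta)}{\sqrt{2\pi\bar\rho^2I}}\exp\Big(-\frac{(x'-x-M)^2}{2\bar\rho^2I}\Big)dx' .$$
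We have $|V(\cdot,x',\cdot)|\le C(1+e^{x'})$. The inner integral is therefore entire in $x$, with modulus at most
$$C\big(1+e^{\operatorname{Re}x+M+\bar\rho^2I/2}\big)\exp\big((\operatorname{Im}x)^2/(2\bar\rho^2I)\big).$$
The first factor is square integrable because $\sigma$ is bounded up to $\eta$. The second is square integrable for small $|\operatorname{Im}x|$. Hence $V(t,\cdot,y)$ extends holomorphically to a strip. □

**Theorem 2.5.** *Under Assumptions 2.1 and 2.3, the solution set of (2.1) is non-empty, convex and compact for every admissible $\mathcal C$.*

*Proof.* The feasible set is closed and convex, and it contains the pure bond position $\alpha_0=e^{-rT}(D-K)$. Put $\Pi(\alpha)=v_0(\tau\wedge T,X_{\tau\wedge T},Y_{\tau\wedge T})$. A feasible $\alpha$ has $\Pi(\alpha)\ge0$, so its cost equals $E_0|\Pi(\alpha)|$. It suffices to show that this seminorm is a norm.

Suppose that $\Pi(\alpha)=0$ almost surely and $\alpha\ne0$. Let $j$ be the largest index with $f_j\not\equiv0$, and choose $t\in(t_{j-1},t_j)$ as in Assumption 2.3. By the martingale property, $v_0(t,X_t,Y_t)=0$ on $\{\tau>t\}$. On $\{Y_t\in\mathcal J\}$, the conditional law of $X_t$ given $W^2$ has a density. A non-zero analytic function has only countably many zeros, so Lemma 2.4 yields some $y\in\mathcal J$ with $v_0(t,\cdot,y)\equiv0$.

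Thus $Ef_j(x+Z)=0$ for all $x$, where $Z$ is the corresponding log-return over $[t,t_j]$. Write
$$f_j(x)=c'+c''e^x+\sum_ic_i(e^x-e^{k_i})^+$$
with distinct $k_i$. Apply $\partial_x^2-\partial_x$ in the sense of distributions and take Fourier transforms. The characteristic function of $Z$ has no zeros near the origin, so the Fourier transform of $\sum_ic_ie^{k_i}\delta_{k_i}$ vanishes on an interval. Hence all $c_i$ are zero, and then $c'=c''=0$. This contradicts the choice of $j$. □

## 3. Transfer of Prices between Heston Models.

The compactness in Theorem 2.5 depends on $\mathcal C$. We now derive an estimate that does not. From here on, all constants are independent of $\mathcal C$ and $\alpha$.

### 3.1. The Model and its Transform.

**Assumption 3.1.** *The model is Heston's model*
$$dX_t=(\mu-\tfrac12Y_t)dt+\sqrt{Y_t}\,dW^1_t,\qquad dY_t=(b-\kappa Y_t)dt+\xi\sqrt{Y_t}\,dW^2_t,$$
*parametrized by $p=(\kappa,b,\xi,\rho)$ with $\kappa,b,\xi>0$. We have $y_0>0$, $-1<\rho_0<0$ and $2b_0>\xi_0^2$. As in [12, Theorem 3.3], $\Theta_1=[0,T]\times[0,\infty)$ and $\Theta_2=(-\infty,0]$.*

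The usual long-run variance is $\theta=b/\kappa$. We put $m=2b/\xi^2$, so that $m_0>1$. The generator is
$$L_p=y\big(\tfrac12\partial_x^2+\rho\xi\partial_x\partial_y+\tfrac12\xi^2\partial_y^2-\tfrac12\partial_x-\kappa\partial_y\big)+\mu\partial_x+b\partial_y .$$
Define
$$\ell_p(z)=\rho\xi z-\kappa,\qquad R_p(z,w)=\tfrac12(z^2-z)+\ell_p(z)w+\tfrac12\xi^2w^2 .$$
Let $B_p(t,z)$ solve $\partial_tB_p=R_p(z,B_p)$ with $B_p(0,z)=0$, and put $A_p=\mu zt+b\int_0^tB_p$. If this solution exists on $[0,t]$ for a real $z_1$, then it exists for all $z$ with $\operatorname{Re}z=z_1$, and
$$E_p^{0,0,y}e^{zX_t}=H_p(t,z,y):=\exp\big(A_p(t,z)+yB_p(t,z)\big); \tag{3.1}$$
see Heston [7] and Filipović and Mayerhofer [5].

For large $|z|$ and complex $p$ near $p_0$, set
$$k_p=\sqrt{\xi^2(z^2-z)-\ell_p^2}=\bar\rho\xi z+O(1),\qquad \varphi_p=\arctan(\ell_p/k_p),\qquad \Lambda_p(t,z)=\tfrac12k_pt+\varphi_p .$$
Then $B_p=(k_p\tan\Lambda_p-\ell_p)/\xi^2$ and
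$$H_p(t,z,y)=e^{(\mu z-m\ell_p/2)t}\Big(\frac{\cos\varphi_p}{\cos\Lambda_p}\Big)^m e^{yB_p}. \tag{3.2}$$
Powers of the cosine are defined by the branch of $\log\cos$ that vanishes at $0$ on the simply connected domain
$$\mathcal S=\mathbb C\setminus\big((-\infty,-\tfrac\pi2]\cup[\tfrac\pi2,\infty)\big).$$
Formula (3.2) defines $H_p$ also for complex $t$, provided that $\Lambda_p\in\mathcal S$. At distance at least $c$ from $\partial\mathcal S$ we have $|\tan\Lambda|\le C$ and $|\log\cos\Lambda|\le C(1+|\Lambda|)$.

For real $p$ near $p_0$, $0<t\le1$, $0\le y\le1$ and sufficiently large $t|\operatorname{Im}z|$, formula (3.2) gives
$$|H_p(t,z,y)|\le C\exp\big(C(t+y)|\operatorname{Re}z|-ct|\operatorname{Im}z|\big). \tag{3.3}$$
In particular, given $Y_0=y$, the increment $X_t-X_0$ has a density $q_p(t,\cdot,y)$.

### 3.2. Construction of the Kernel.

On a half-line in $x$, we construct a solution of the forward equation for $p_0$ whose $x$-marginal is the density for $p$. We work with its Laplace transform in the variance variable.

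**Lemma 3.2.** *Let Assumption 3.1 hold and let $\gamma>0$. There are $\delta,\varepsilon>0$ and a complex neighborhood of $p_0$ with the following property. Put*
$$\Omega=\{\gamma+1+w':\ w'=0\ \text{ or }\ \tfrac\pi2-\delta\le\arg w'\le\tfrac{3\pi}2+\delta\}.$$
*For $p$ in this neighborhood and $0<y\le\varepsilon$, there is a function $\mathcal K(t,x,w)$ on $(0,\varepsilon]\times[1,\infty)\times\Omega$. It is smooth in $(t,x)$, continuous in $y$, and holomorphic in $p$ and in $w\in\operatorname{int}\Omega$. Uniformly in $p$ and $y$,*
$$|\mathcal K|+|\partial_t\mathcal K|+|\partial_x\mathcal K|+|\partial_x^2\mathcal K|\le Ce^{-cx/t}(1+|w|)^{-m_0}. \tag{3.4}$$
*Furthermore,*
$$\partial_t\mathcal K=R_0(-\partial_x,w)\partial_w\mathcal K+(b_0w-\mu\partial_x)\mathcal K, \tag{3.5}$$
$$\mathcal K(t,x,0)=q_p(t,x,y)\quad\text{for real }p. \tag{3.6}$$

*Proof. Step 1: the integrand.* The function $\vartheta(\Xi)=-\frac\pi2-\arctan(1/\Xi)$ is holomorphic on the Riemann sphere with the segment $[-i,i]$ removed. It equals $\arctan\Xi$ for $\operatorname{Re}\Xi<0$. Since $\tan\vartheta(\Xi)=\Xi$, the imaginary parts of $\vartheta(\Xi)$ and $\Xi$ have the same sign. Put
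$$\Xi=\frac{\xi_0^2w+\ell_0(z)}{k_0(z)},\qquad t^*=\frac{2\big(\vartheta(\Xi)-\varphi_0(z)\big)}{k_0(z)},\qquad F(t,z,w)=\frac{H_p(t+t^*,z,y)}{H_0(t^*,z,0)} .$$
Then $\Lambda_0(t^*,z)=\vartheta(\Xi)$ and $B_0(t^*,z)=w$, so $\partial_wt^*=1/R_0(z,w)$. Wherever $F$ is defined, it follows that
$$\partial_tF=R_0(z,w)\partial_wF+(\mu z+b_0w)F. \tag{3.7}$$
Because $\rho_0<0$, we have $\operatorname{Re}(\ell_0/k_0)<0$ for large $|z|$. Hence $t^*=0$ and $F=H_p(t,z,y)$ at $w=0$.

*Step 2: the contours.* Put $\beta_0=|\rho_0|/\bar\rho_0>0$ and
$$\mathcal A_\delta=\{-\beta_0+\omega:\ \tfrac\pi2-2\delta\le\arg\omega\le\tfrac{3\pi}2+2\delta\}\cup\{-\beta_0,\infty\}.$$
On $\mathcal A_0$ we have $-\pi/2\le\operatorname{Re}\vartheta\le0$. By compactness we can fix $\delta\in(0,\pi/8)$ and $M$ such that $\mathcal A_\delta$ misses $[-i,i]$ and
$$-\tfrac{5\pi}8\le\operatorname{Re}\vartheta\le\tfrac\pi8,\qquad|\operatorname{Im}\vartheta|\le M\qquad\text{on }\mathcal A_\delta .$$
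For $w=\gamma+1+w'$ introduce
$$\zeta=\tfrac12\bar\rho_0\xi_0zt,\qquad\omega=\frac{\xi_0w'}{\bar\rho_0z},\qquad\Lambda^*=\zeta+\vartheta(-\beta_0+\omega).$$
Let $\Gamma^+$ be the upward oriented contour that consists, in the $\zeta$-plane, of

- the lower ray $\frac\pi4-i(M+1)+e^{-i\pi/4}[0,\infty)$,
- the vertical segment from $\frac\pi4-i(M+1)$ to $\frac\pi4$,
- the upper ray $\frac\pi4+e^{i\delta}[0,\infty)$.

Let $\Gamma^-$ be its mirror image in the real axis, also oriented upwards. On both contours $\operatorname{Re}z\ge c|z|$ and $|z|\ge c/t$.

Suppose that $w'=0$ or $\arg w'\in[\frac\pi2-\delta,\pi]$. On $\Gamma^+$ we have $-\frac\pi2<\arg\zeta<\delta$, and so $-\beta_0+\omega\in\mathcal A_\delta$. We claim that
$$\operatorname{dist}(\Lambda^*,\partial\mathcal S)\ge c(1+|\zeta|). \tag{3.8}$$
On the lower ray this follows from $\operatorname{Im}\Lambda^*\le\operatorname{Im}\zeta+M$. On the segment, $|\operatorname{Re}\Lambda^*|\le3\pi/8$. On the upper ray $\operatorname{Im}\omega\ge0$, whence $\operatorname{Im}\Lambda^*\ge|\zeta-\frac\pi4|\sin\delta$. For $|\zeta-\frac\pi4|\le\pi/16$ we use $|\operatorname{Re}\Lambda^*|\le7\pi/16$ instead. This proves (3.8).

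By symmetry, (3.8) holds on $\Gamma^-$ for $w$ in the lower half of $\Omega$. For real $w'\le0$, the argument for the upper ray applies throughout the sector $\delta\le\arg(\zeta-\frac\pi4)\le\frac\pi2$, and symmetrically in its mirror image. For such $w'$, therefore, (3.8) holds everywhere between $\Gamma^+$ and $\Gamma^-$.

*Step 3: estimates.* Consider the pairs $(z,w)$ covered by Step 2. Let $o(1)$ denote terms that become uniformly small as $\varepsilon$ and the neighborhood of $p_0$ shrink. Since $|z|\ge c/\varepsilon$,
$$\Xi=-\beta_0+o(1)+\omega(1+o(1)).$$
Thus $\Xi$ is uniformly close to $-\beta_0+\omega$ in the spherical metric. It stays away from $[-i,i]$, and it is negative whenever it is real. Consequently $\vartheta(\Xi)\in\mathcal S$ and $|t^*|\le C/|z|$. Moreover,
$$\Lambda_p(t+t^*,z)=\tfrac12k_pt+\frac{k_p}{k_0}\big(\vartheta(\Xi)-\varphi_0\big)+\varphi_p=\Lambda^*+o(1)(1+|\zeta|).$$
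So this quantity also satisfies (3.8), with a smaller constant, and $F$ is well defined and holomorphic. Formula (3.2) gives
$$|H_p(t+t^*,z,y)|\le Ce^{C|z|(t+y)},$$
$$|H_0(t^*,z,0)|^{-1}\le C|1+\Xi^2|^{-m_0/2}\le C|z|^{m_0}(1+|w|)^{-m_0}.$$
For small $\varepsilon$ and $x\ge1$ we conclude that
$$|e^{-zx}F(t,z,w)|\le C|z|^{m_0}e^{-c|z|x}(1+|w|)^{-m_0}. \tag{3.9}$$
Derivatives in $t$ and $x$ only contribute further powers of $|z|$.

*Step 4: the kernel.* For $w\in\Omega$ with $\pm\operatorname{Im}w\ge0$, define
$$\mathcal K(t,x,w)=\frac1{2\pi i}\int_{\Gamma^\pm}e^{-zx}F(t,z,w)\,dz .$$
By Cauchy's theorem the two definitions agree for real $w$. By Morera's theorem $\mathcal K$ is holomorphic in the interior of $\Omega$.

Estimate (3.8) is stable under small relative changes of $t$ at fixed $z$. We may therefore freeze the contour in the $z$-plane when differentiating in $t$. Now (3.9) implies (3.4), and (3.7) implies (3.5).

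Finally, let $p$ be real and $w=0$. By Step 2 and (3.3), the contour can be moved to the line $\operatorname{Re}\zeta=\pi/4$. On this line $|\operatorname{Re}\Lambda_p(t',z)|<\pi/2$ for $0\le t'\le t$, so (3.1) applies. Fourier inversion gives (3.6). □

### 3.3. The Transfer Formula.

For functions $V(t,x,y)$ whose terminal value does not depend on $y$, put
$$\|V\|=\int_{T/2}^T\int_{-2}^{-1}\int_0^\infty|V|\,y^{m_0-1}e^{-\gamma y}\,dy\,dx\,dt+\int_{-\infty}^{-1}|V(T,x)|e^{-\gamma|x|}dx .$$
Further let $G=(T-\varepsilon,T)\times(-4,-3)\times(0,\varepsilon)$.

**Proposition 3.3.** *Let Assumption 3.1 hold, let $\gamma>0$, and let $\varepsilon\in(0,T/2)$ be sufficiently small. For real $p$ near $p_0$ there are linear operators $\mathcal T_p$, taking functions with $\|V\|<\infty$ to functions on $G$, with the following properties.*

*(i) For every admissible $\mathcal C$ and every portfolio, $v_p=\mathcal T_pv_0$ on $G$.*

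*(ii) The function $\mathcal T_pV$ is twice continuously differentiable in $p$. On each compact subset of $G$, it and these derivatives are bounded by $C\|V\|$.*

*Proof.* Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. Fix $(t,x,y)\in G$. For $t<s\le T$ set
$$N(s,x',w)=\chi(x')\,\mathcal K(s-t,x'-x,w),$$
$$\tilde\Sigma=\partial_sN-R_0(-\partial_{x'},w)\partial_wN-(b_0w-\mu\partial_{x'})N. \tag{3.10}$$
By (3.5), $\tilde\Sigma$ is a linear combination of $\mathcal K$, $\partial_w\mathcal K$, $w\partial_w\mathcal K$ and $\partial_x\partial_w\mathcal K$, with coefficients that are linear in $\chi'$ and $\chi''$. In particular it vanishes unless $x'\in[-2,-1]$.

Let $\Omega'$ be defined like $\Omega$, but with vertex $\gamma$ and with $\delta/2$ in place of $\delta$. Points of $\Omega'$ have distance at least $c(1+|w|)$ from $\partial\Omega$. Cauchy's estimates and (3.4) therefore give $|\tilde\Sigma|\le C(1+|w|)^{-m_0}$ on $\Omega'$. With $\partial\Omega'$ oriented upwards, define
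$$\Sigma(s,x',y')=\frac1{2\pi i}\int_{\partial\Omega'}e^{-wy'}\tilde\Sigma(s,x',w)\,dw,\qquad y'>0 .$$
Replace the part $|w-\gamma|<1/y'$ of this contour by the arc $|w-\gamma|=1/y'$ in $\Omega'$. This shows that
$$|\Sigma(s,x',y')|\le C\,y'^{\,m_0-1}e^{-\gamma y'}. \tag{3.11}$$
By holomorphy in $p$, the first two $p$-derivatives satisfy the same bound in a smaller neighborhood of $p_0$. Fubini's theorem and Cauchy's formula give $\int_0^\infty e^{wy'}\Sigma\,dy'=\tilde\Sigma$ for $\operatorname{Re}w\le0$.

Let $z\in i\mathbb R$, and let $\hat N$ and $\hat\Sigma$ be the integrals of $N$ and $\tilde\Sigma$ against $e^{zx'}dx'$. Since $|H_0|\le1$ for all $y$, we have $\operatorname{Re}B_0\le0$. For $t<s<t'\le T$, equation (3.10) and the Riccati equation yield
$$\frac d{ds}\Big[e^{A_0(t'-s,z)}\hat N\big(s,z,B_0(t'-s,z)\big)\Big]=e^{A_0(t'-s,z)}\hat\Sigma\big(s,z,B_0(t'-s,z)\big).$$
The bracket tends to zero as $s\downarrow t$, by (3.4). Integrating and using (3.1) and (3.6), we obtain for $f(x')=e^{zx'}$
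$$\int f(x')\chi(x')q_p(t'-t,x'-x,y)\,dx'=\int_t^{t'}\!\int_{-2}^{-1}\!\int_0^\infty\Sigma(s,x',y')\,E_0^{s,x',y'}f(X_{t'})\,dy'dx'ds. \tag{3.12}$$
Both sides integrate $f$ against a finite measure that also integrates $e^{x'}$. By uniqueness of Fourier transforms, (3.12) holds for all Borel $f$ bounded by a multiple of $1+e^{x'}$.

Apply (3.12) to $(t',f)=(t_j,f_j)$ and sum over $t_j>t$. For $j<n$ we have $\chi f_j=f_j$ and $f_j(x)=0$. This proves (i) with
$$\mathcal T_pV(t,x,y)=\int(1-\chi(x'))V(T,x')\,q_p(T-t,x'-x,y)\,dx'+\int_t^T\!\int_{-2}^{-1}\!\int_0^\infty V\operatorname{Re}\Sigma\;dy'dx'ds .$$

The second term satisfies (ii) by (3.11). For the first, take $\varepsilon$ so small that the Riccati solution for $z=-\gamma$ exists on $[0,\varepsilon]$ for all $p$ near $p_0$. Invert (3.1) along $\operatorname{Re}z=-\gamma$. In (3.3), derivatives in $p$ only add polynomial factors in $|z|$. Hence $q_p(T-t,x'-x,y)$ and its first two $p$-derivatives are bounded by $Ce^{\gamma x'}$, uniformly on compact subsets of $G$. This proves (ii). □

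## 4. The Cost of Robustness.

Assumption 3.1 is in force throughout this section. Let $\mathcal O=(-\infty,0)\times(0,\infty)$. The surplus of a portfolio and its premium are
$$e_p=v_p-u_p,\qquad\mathcal E=e_0(0,x_0,y_0).$$
If the portfolio is feasible for (2.1), the martingale property gives
$$e_p\ge0\ \text{ on }[0,T]\times\mathcal O\ \text{ for }p\in P,\qquad\mathcal E\ge E_0[e_0(s,X_s,Y_s);\tau>s]\ \text{ for }s\le T. \tag{4.1}$$

### 4.1. Estimating the Surplus.

Let $q^\tau(s,x,y)$ be the density of $(X_s,Y_s)$ on $\{\tau>s\}$ under $Q_0$. By interior parabolic regularity and the strong maximum principle, it is a smooth positive solution of the forward equation on $(0,\infty)\times\mathcal O$. We bound it from below with a subsolution on a moving ball, a device familiar from proofs of Harnack inequalities [8].

**Lemma 4.1.** *There are $c,\gamma>0$ such that*
$$q^\tau(s,x,y)\ge c\,y^{m_0-1}e^{-\gamma(y+|x|)}\qquad\text{for }T/2\le s\le T,\ x\le-1,\ y>0 .$$

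*Proof.* We omit the subscript $0$ on the parameters. The function $\Phi=y^{1-m}q^\tau$ satisfies $\partial_s\Phi=L^\dagger\Phi+\kappa m\Phi\ge L^\dagger\Phi$, where
$$L^\dagger=y\big(\tfrac12\partial_x^2+\rho\xi\partial_x\partial_y+\tfrac12\xi^2\partial_y^2\big)+(\rho\xi m-\mu+\tfrac12y)\partial_x+(b+\kappa y)\partial_y .$$

Let $0<\eta<1/4$, and start the diffusion with generator $L^\dagger$ at $(x,y)$ with $y<2\eta$. Its second component does not reach zero, because $m>1$. It reaches $2\eta$ in mean time at most $2\eta/b$, and until then all coefficients are bounded. Fix $\eta$ so small that, with probability at least $1/2$, this happens within time $T/6$ and before the first component has moved by $1/2$.

Along this diffusion $\Phi(s-t,\cdot)$ is a non-negative local supermartingale. It therefore suffices to prove that
$$\Phi(s,x,y)\ge ce^{-CN},\quad N=1+y+|x|,\qquad\text{for }T/3\le s\le T,\ x\le-\tfrac12,\ y\ge2\eta .$$

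Join $(-1,1)$ to $(x,y)$ by a path $(x(t),y(t))$, $T/4\le t\le s$, in three stages of equal duration. First $\sqrt{y(t)}$ moves linearly to $\sqrt N$. Then $x(t)$ moves linearly to $x$. Finally $\sqrt{y(t)}$ moves linearly to $\sqrt y$. Along this path,
$$2\eta\le y(t)\le N,\qquad\big(1+y(t)+|\dot x(t)|+|\dot y(t)|\big)^2\le CNy(t).$$
Let $d$ be the distance from $(x(t),y(t))$ and put $\psi=\eta^2-d^2$. The ball $\{\psi\ge0\}$ lies in $\mathcal O$, and on it the variance coordinate is comparable to $y(t)$. Two applications of Young's inequality give
$$\begin{aligned}(L^\dagger-\partial_t)\psi^2&\ge c\,y(t)d^2-Cy(t)\psi-C\sqrt{Ny(t)}\,d\,\psi\\&\ge y(t)\big(\tfrac c2\eta^2-C\psi\big)-CN\psi^2\ \ge\ -CN\psi^2 .\end{aligned}$$
Hence $e^{-CN(t-T/4)}\psi^2$ is a subsolution that vanishes on the boundary of the moving ball. On the fixed initial ball, $\Phi(T/4,\cdot)\ge c$. The comparison principle finishes the proof. □

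From now on $\gamma$ is the constant of Lemma 4.1, and $\varepsilon$ is small enough for Proposition 3.3 and for Lemma 4.3 below. By (4.1), every feasible portfolio satisfies
$$\|e_0\|\le C\mathcal E,\qquad|\langle e_0,\psi\rangle|\le C_\psi\,\mathcal E\quad\text{for }\psi\in C_c(G). \tag{4.2}$$

### 4.2. A Relation between Sensitivities.

Portfolios of calls obey an elementary identity, and we show that the barrier option violates it. Derivatives in $\kappa$ and $\rho$ are taken at fixed $b=b_0$ and $\xi=\xi_0$.

**Lemma 4.2.** *Every portfolio satisfies $\partial_\rho v_p+\xi\,\partial_x\partial_\kappa v_p=0$ in the sense of distributions in $(x,\kappa,\rho)$.*

*Proof.* The Riccati solution for $z=1/2$ exists for all times. For $\operatorname{Re}z=1/2$, the function $H_p$ depends on $(\kappa,\rho)$ only through $\ell_p=\rho\xi z-\kappa$, and it does so holomorphically. Hence $e^{zx}H_p$ satisfies the identity. Each $f_j$ is a linear combination of $1$, $e^x$ and functions
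$$\min(e^x,e^k)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{e^{zx+(1-z)k}}{z(1-z)}\,dz .$$
The prices of $1$ and $e^x$ do not depend on $p$, and the integral converges absolutely. □

It is convenient to use time to maturity, so we put $U_p(t,x,y)=u_p(T-t,x,y)$.

**Lemma 4.3.** *For small $\varepsilon$, the map $(\kappa,\rho)\mapsto U_p\in L^2_{\rm loc}((0,\varepsilon)\times\mathcal O)$ is analytic near $(\kappa_0,\rho_0)$. At $p_0$, the functions $U=U_0$, $\partial_\rho U$ and $Z=\partial_\kappa U$ are smooth on $(0,\varepsilon)\times(-\infty,0]\times(0,\infty)$ and vanish at $x=0$. They satisfy*
$$(\partial_t-L_0)\partial_\rho U=\xi_0y\,\partial_x\partial_yU,\qquad(\partial_t-L_0)Z=-y\,\partial_yU. \tag{4.3}$$
*Moreover, $Z(t)$ is bounded in $L^2((-\infty,0)\times(1,2))$ and tends weakly to zero as $t\downarrow0$.*

*Proof.* On the rectangle $(-N,0)\times(1/N,N)$, let $U^N$ be the weak solution of $\partial_tU^N=L_pU^N$ with initial value $g$ and zero boundary values. Extend it by zero. For complex $(\kappa,\rho)$ near $(\kappa_0,\rho_0)$, the operator is strongly elliptic on the rectangle and affine in the parameters. Thus $U^N$ depends holomorphically on them.

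Use the weight $\varpi=y^{m_0-1}e^{-(1+Mt)y}$ for $t\le1/M$. Note that
$$\tfrac12\xi^2y\partial_y^2+b\partial_y=\tfrac12\xi^2y^{1-m_0}\partial_y\,y^{m_0}\partial_y .$$
Integrate the mixed term by parts in $x$. The term $\mu\partial_x$ contributes no real part. Since $|\rho|$ stays away from $1$, we get
$$2\operatorname{Re}\int\overline{U^N}\,L_pU^N\,\varpi\le-c\int y|\nabla U^N|^2\varpi+C\int y|U^N|^2\varpi,$$
with $c,C$ independent of $N$ and $M$. For $M\ge C$, the time derivative of the weight absorbs the last term. So for $\varepsilon\le1/M$,
$$\sup_{t\le\varepsilon}\int|U^N|^2\varpi+\int_0^\varepsilon\!\!\int y|\nabla U^N|^2\varpi\le C\int_{\mathcal O}g^2y^{m_0-1}e^{-y}<\infty. \tag{4.4}$$

For real parameters, $U^N\to U_p$ boundedly and pointwise by the Feynman–Kac formula, because $Y$ does not reach zero. By Vitali's theorem, $U_p$ extends holomorphically with the bounds (4.4), both at each fixed time and in the space-time norm. Cauchy's formula gives the same bounds, and zero trace on $x=0$, for the parameter derivatives.

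Differentiating the equation gives (4.3). Smoothness follows from local regularity for the Dirichlet problem with smooth coefficients on a flat boundary [9, Chapter III]. Finally, $U_p(t)\to g$ weakly as $t\downarrow0$ for all real parameters. A second application of Vitali's theorem gives $Z(t)\to0$ weakly. □

**Lemma 4.4.** *At $p_0$, the function $h=\partial_\rho u_p+\xi_0\partial_x\partial_\kappa u_p$ does not vanish identically on $G$.*

*Proof.* Suppose that it does, and regard $h$ as a function of time to maturity. By (4.3), $(\partial_t-L_0)h=0$. We use Mizohata's theorem [13], which also enters the existence proof of [12]. It states that a solution of a second-order parabolic equation with smooth coefficients that vanishes on an open set also vanishes, at the same times, throughout the connected spatial domain. Thus $h=0$ on $(0,\varepsilon)\times\mathcal O$. Since $\partial_\rho U=0$ on the barrier, we obtain
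$$Z=\partial_xZ=0\qquad\text{at }x=0. \tag{4.5}$$

We test the equation for $Z$ against a function concentrated near $t=x=0$. Put $\nu(y)=\sqrt{2/y}$. Let $\mathcal P$ be the space of functions $\pi(\tilde x,y)e^{\nu(y)\tilde x}$, where $\pi$ is a polynomial in $\tilde x$ with coefficients in $C_c^\infty((1,2))$. In the variable $\tilde x=\lambda x$, the formal adjoint of $L_0$ has the form
$$L_0^*-\lambda^2=\lambda^2\big(\tfrac12y\partial_{\tilde x}^2-1\big)+\lambda D_1+D_0 .$$
Here $D_0$ and $D_1$ do not depend on $\lambda$ and preserve $\mathcal P$. The leading operator acts on the polynomial by $\pi\mapsto\frac12y(\pi''+2\nu\pi')$, so it maps $\mathcal P$ onto $\mathcal P$.

Take $\psi_0=f(y)e^{\nu\tilde x}$ with $0\le f\in C_c^\infty((1,2))$ and $f\not\equiv0$. Choose $\psi_1,\psi_2\in\mathcal P$ such that
$$\big(\tfrac12y\partial_{\tilde x}^2-1\big)\psi_1=-D_1\psi_0,\qquad\big(\tfrac12y\partial_{\tilde x}^2-1\big)\psi_2=-D_1\psi_1-D_0\psi_0 .$$
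Then $\Psi(t,x,y)=e^{-\lambda^2t}\sum_{j=0}^2\lambda^{-j}\psi_j(\lambda x,y)$ satisfies
$$|(\partial_t+L_0^*)\Psi|\le C\lambda^{-1}e^{-\lambda^2t+\lambda x/2}\qquad\text{for }x\le0,\ \lambda\ge1 .$$
Multiply the second equation in (4.3) by $\Psi$ and integrate by parts. There are no boundary terms at $x=0$ by (4.5), and none at $t=0$ by Lemma 4.3. The $L^2$ bound on $Z$ gives
$$\int_0^{\varepsilon/2}\!\!\int_{\mathcal O}U\,\partial_y(y\Psi)=\int_{\mathcal O}(Z\Psi)\big|_{t=\varepsilon/2}-\int_0^{\varepsilon/2}\!\!\int_{\mathcal O}Z\,(\partial_t+L_0^*)\Psi=O(\lambda^{-7/2}). \tag{4.6}$$

On the other hand, given $Y_0=y$, the process $\lambda(X_{s/\lambda^2}-X_0)$ converges in law to $\sqrt y\,W_s$ as $\lambda\to\infty$, where $W$ is a Brownian motion. Hence
$$U(\tilde t/\lambda^2,\tilde x/\lambda,y)\to g(0)\,Q\Big(\max_{s\le\tilde t}\sqrt y\,W_s<|\tilde x|\Big).$$
The integral of this limit against $e^{-\tilde t}d\tilde t$ is $g(0)(1-e^{\nu\tilde x})$. By dominated convergence, $\lambda^3$ times the left side of (4.6) tends to
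$$g(0)\int_{\mathcal O}(1-e^{\nu\tilde x})\,\partial_y\big(yfe^{\nu\tilde x}\big)=-g(0)\int_1^2\frac{y f(y)\nu'(y)}{4\nu(y)^2}\,dy .$$
This is non-zero, because $g(0)=e^{-rT}(D-K)>0$ and $\nu'<0$. It contradicts (4.6). □

### 4.3. The Lower Bound.

We now combine these results.

**Theorem 4.5.** *Let Assumption 3.1 hold. There are constants $c,\Delta_0>0$ and a direction*
$$d\in\{\pm(1,0,0,0),\ \pm(0,0,0,1)\},$$
*depending only on $p_0,r,\mu,S_0,y_0,K,D,T$, with the following property. Let $0<\Delta\le\Delta_0$, and let $P$ contain $p_0$ and $p_0+\Delta d$. Then for every admissible family $\mathcal C$ the solution set of (2.1) is non-empty, convex and compact, and*
$$\operatorname{val}(\mathcal C,P)\ \ge\ u_0(0,x_0,y_0)+c\Delta .$$
*In particular, if $p_0$ is an interior point of $P$, then $\inf_{\mathcal C}\operatorname{val}(\mathcal C,P)$ is strictly larger than the model price of the up-and-out call.*

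*Proof.* Assumption 2.3 holds because $q^\tau>0$, so Theorem 2.5 gives the statement about the solution set. It remains to show that $\mathcal E\ge c\Delta$ for every feasible portfolio.

By Lemma 4.4 there is a non-negative $\phi_1\in C_c^\infty(G)$ with $\langle h,\phi_1\rangle\ne0$. Let $\phi_2$ and $\phi_3$ be the positive and negative parts of $\partial_x\phi_1$. Put $d_1=(0,0,0,1)$ and $d_2=d_3=(1,0,0,0)$, and define
$$J_i(s)=\langle e_{p_0+sd_i},\phi_i\rangle,\qquad i=1,2,3 .$$
By Proposition 3.3(i),
$$e_p=(\mathcal T_pu_0-u_p)+\mathcal T_pe_0\qquad\text{on }G .$$
The first summand does not depend on the portfolio. Its contribution to $J_i$ is twice continuously differentiable, by Proposition 3.3(ii) and Lemma 4.3. Let $n_i$ be the derivative of that contribution at $s=0$.

By Proposition 3.3(ii) and (4.2), the contribution of the second summand and its derivative are bounded by $C\mathcal E$. Also $J_i(0)\le C\mathcal E$ by (4.2). For small $|s|$ we therefore have
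$$|J_i'(0)-n_i|\le C\mathcal E,\qquad J_i(s)\le n_is+Cs^2+C\mathcal E. \tag{4.7}$$
Testing Lemma 4.2 against $\phi_1$ gives
$$J_1'(0)-\xi_0J_2'(0)+\xi_0J_3'(0)=-\langle h,\phi_1\rangle\ne0. \tag{4.8}$$

If $n_1=n_2=n_3=0$, then (4.7) and (4.8) imply $\mathcal E\ge c$. The claim then holds for any of the four directions, with $\Delta_0\le1$.

Otherwise choose $i$ with $n_i\ne0$ and put $d=-\operatorname{sign}(n_i)\,d_i$. This choice does not depend on $\mathcal C$ or on the portfolio. Since $p_0+\Delta d\in P$ and $\phi_i\ge0$, (4.1) and (4.7) give
$$0\le\langle e_{p_0+\Delta d},\phi_i\rangle\le-|n_i|\Delta+C\Delta^2+C\mathcal E .$$
For small $\Delta_0$ this yields $\mathcal E\ge c\Delta$. □

The proof of the bound does not use the sign of $g$. Replacing $g$ by $-g$ shows that robust static sub-hedges are likewise worth at most the model price minus $c\Delta$, with a possibly different direction and different constants.

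**Example 4.6.** The parameters $\kappa_0=1.5$, $\theta_0=0.04$, $\xi_0=0.2$, $\rho_0=-0.5$ used in [12] give $m_0=3$, so Theorem 4.5 applies. The coordinates $(\kappa,\sqrt\theta,\xi,\rho)$ used there are locally bi-Lipschitz equivalent to ours. A parameter box of small side length $\Delta$ centered at $p_0$ therefore forces a premium of at least $c\Delta$ in (2.1), whichever admissible calls are traded. The costs in [12, Table 4.7] also grow roughly linearly for small boxes. Those computations restrict the variance at the barrier to a bounded interval, however, so they are not instances of the theorem.

## 5. Conclusions.

Optimal robust static hedges exist under a local condition on the reference model, with no smoothness assumptions. In Heston's model with negative correlation and the strict Feller condition, protection at all variance levels against a small neighborhood of parameters forces a premium at least proportional to its radius. A richer market of calls cannot remove this premium.

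The constant $c$ is not explicit, and we have not proved a matching upper bound. The contours in Lemma 3.2 depend on $\rho_0<0$, so we leave open whether the lower bound holds for $\rho_0\ge0$.
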